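# Projected Gradient-Ascent Source Seeking with Unicycle Robots in Morse and Analytic Fields: Saddle Avoidance and the Sharp 1/t Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Jayawardhana, Kamat and Kottapalli proved that their projected gradient-ascent law brings a unicycle to the maximum of a strictly concave field. We analyze the same law, with arbitrary positive gains, in any planar field that has compact superlevel sets and is either a $C^2$ Morse function or real-analytic. The position always converges to a single critical point, and the field value converges at rate $O(1/t)$, however degenerate that point is. Almost no trajectory converges to a strict saddle. The rate is exact for almost every trajectory that converges to a nondegenerate maximum, and we compute its constant. For concave $C^1$ fields with a unique maximizer, we also obtain an explicit bound valid at all times, and the optimal asymptotic constant.

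## I. Introduction

An animal that follows a scent needs no map. It turns towards the side where the stimulus is stronger and advances while the stimulus grows. Robots that search for a leak or a heat source without position measurements use similar rules. The fields they meet are seldom concave. A single Gaussian peak is not concave, and several emitters together produce saddles and ridges. It is therefore useful to know where such a rule takes the robot in a general field, and how long it takes.

One family of methods feeds back the local gradient. Li *et al.* [1] set the two velocities of a unicycle proportional to the longitudinal and lateral components of the gradient. Their main result, [1, Proposition III.1], is global convergence to the source when the field is twice differentiable, radially unbounded and strictly concave. It gives no rate. The extension to obstacle avoidance in [2] keeps these hypotheses. James-Kavanaugh *et al.* [3] combine a law of this type with a gradient estimator and prove semiglobal practical stability. Their invariance argument, like that of [1], places the limit set where the gradient vanishes. Rañó [4] studies the related Braitenberg vehicles under parabolic stimuli.

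A second family uses probing motions and scalar measurements [5], [6]. Here time-varying feedback achieves exponential convergence on quadratic fields [7], and some local extrema can be overcome [8]. The scan-and-move strategy of [9] reaches a prescribed gradient tolerance in fields with a single stationary point. These results concern different controllers and do not describe the static law of [1].

For the unconstrained gradient flow, the nonconcave theory is classical. Bounded trajectories of analytic gradient flows converge [10], and stable manifold arguments show that strict saddles are almost never limits (see [11] for discrete time). The standard proofs do not transfer to the unicycle. The first bounds the length of the path, whereas the robot's path turns out to be typically infinite. The second needs an unstable eigenvalue, whereas a robot at a nondegenerate saddle has none for an open set of headings.

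Our contributions concern the unmodified law of [1], with any gains $k_1,k_2>0$, in planar fields with compact superlevel sets.

1. We remove concavity. In every $C^2$ Morse field and every real-analytic field, the position converges to a critical point and the field value converges at rate $O(1/t)$. For almost every initial state, the Hessian at the limit is negative semidefinite.
2. We find the exact asymptotics for almost every trajectory that converges to a nondegenerate maximum. The gap in field value is asymptotic to $\Gamma k_1/(4k_2^2t)$, where $\Gamma\in(0,1]$ is an explicit function of the condition number of the Hessian. Slow convergence of driftless systems under smooth feedback is a known phenomenon [12], and this formula quantifies it for the present law.
3. For a class of $C^1$ fields that includes all those of [1, Proposition III.1], we give an explicit bound for all $t>0$. For concave $C^1$ fields with a unique maximizer, the optimal asymptotic constant is $k_1/k_2^2$.

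Section II states the problem. Section III contains the results and their proofs, apart from one auxiliary construction given in the Appendix. Section IV discusses examples and limitations, and Section V concludes.

## II. Problem Formulation

The robot has position $z\in\mathbb R^2$ and heading $\theta\in S^1$. It obeys

$$\dot z=u\,v(\theta),\qquad \dot\theta=\omega,\qquad v(\theta)=(\cos\theta,\sin\theta)^T.\tag{1}$$

Let $n(\theta)=(-\sin\theta,\cos\theta)^T$. The field $J:\mathbb R^2\to\mathbb R$ is unknown. The robot measures only the body-frame components of $g=\nabla J(z)$,

$$p=\langle v,g\rangle,\qquad q=\langle n,g\rangle .$$

We use two assumptions.

- **(A1)** For every $z_0$, the set $\{z:J(z)\ge J(z_0)\}$ is compact.
- **(A2)** $J$ is $C^2$, and is real-analytic near each critical point at which $\nabla^2J$ is singular.

Assumption (A2) holds for all $C^2$ Morse functions and all real-analytic functions. It allows several maxima, degenerate saddles and curves of critical points.

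**Nonconcave source-seeking problem:** Given a feedback law that depends only on $(p,q)$, decide whether $z(t)$ converges, which points are limits for a set of initial states of positive measure, and how fast the convergence is.

Measure always means Lebesgue measure on $\mathbb R^2\times S^1$. A *strict saddle* is a critical point at which the Hessian has a positive eigenvalue. We write $a\asymp b$ if $a/b$ eventually lies between two positive constants. Constants in asymptotic statements may depend on the trajectory.

## III. Control Law and Analysis

### A. Projected gradient ascent without concavity

The law of [1] is

$$u=k_1p,\qquad \omega=k_2q,\qquad k_1,k_2>0.\tag{2}$$

In [1] the second input is written as $-k_2\langle v,\nabla J^\perp\rangle$, which is $\pm k_2q$ according to the orientation of $\nabla J^\perp$. The substitution $\theta\mapsto\theta+\pi$ exchanges the two signs and leaves $z(t)$ unchanged. We put $\ell=k_1/k_2$.

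For a positive definite $2\times2$ matrix $A$, define

$$a(\theta)=v(\theta)^TAv(\theta),\qquad 
\Gamma(A)=\frac{\int_0^{2\pi}a^{1/2}\,d\theta}{(\det A)^2\int_0^{2\pi}a^{-7/2}\,d\theta}.$$

This number is invariant under rotation and scaling of $A$, and $\Gamma(I)=1$. Our main result is the following.

**Proposition III.1.** *Consider (1)–(2) under (A1) and (A2), with any $k_1,k_2>0$.*

*(a) For every initial state, $z(t)$ converges to a critical point $z_\infty$, and*
$$J(z_\infty)-J(z(t))=O(1/t).$$

*(b) For almost every initial state, $\nabla^2J(z_\infty)$ is negative semidefinite.*

*(c) For almost every initial state for which $A=-\nabla^2J(z_\infty)$ is positive definite,*
$$\lim_{t\to\infty}t\,\big(J(z_\infty)-J(z(t))\big)=\frac{k_1}{4k_2^2}\,\Gamma(A),\tag{3}$$
*and $0<\Gamma(A)\le1$. Along these trajectories, $\|z(t)-z_\infty\|\asymp t^{-1/2}$, $|\omega(t)|\asymp t^{-1/2}$ and $|u(t)|\asymp t^{-1}$.*

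In particular, in a Morse field satisfying (A1), almost every trajectory converges to a strict local maximum, obeys (3), and has infinite length.

We begin with some elementary facts. With $H=\nabla^2J(z)$, differentiation gives

$$\frac{d}{dt}J(z)=k_1p^2,\qquad \dot p=k_1p\,v^THv+k_2q^2,\qquad \dot q=k_1p\,n^THv-k_2pq.\tag{4}$$

By the first identity and (A1), solutions are bounded and exist for all $t\ge0$. We have $p\equiv0$ on the limit set of a solution, and the second identity then gives $q\equiv0$ there. Hence every limit point of $z(t)$ is critical. This is the invariance argument of [1], [3].

If $z(0)$ is critical, the state is an equilibrium. Otherwise we call the trajectory *moving*, and by uniqueness $g\neq0$ at all times. Then $p=0$ implies $\dot p>0$, so $p$ vanishes at most once. Along a moving trajectory, $J$ therefore increases strictly, and

$$\text{either } p(t)<0\text{ for all }t\ge0,\quad\text{or } p(t)>0\text{ for all large }t.\tag{5}$$

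Finally, $J$ is nowhere locally constant. The set of points near which $J$ is constant is open. It is also closed, because a point in its closure is a degenerate critical point, near which $J$ is analytic. By (A1) it is not the whole plane, so it is empty. It follows that the critical set has zero area: nondegenerate critical points are isolated, and near a degenerate one some first partial derivative is a nonzero analytic function. Thus almost every trajectory is moving.

### B. A rate estimate and the concave case

The field value stops growing whenever the heading is orthogonal to the gradient, so the first identity in (4) gives no rate by itself. We add a term that records the turning of the robot. The weight $t^2$ below is borrowed from the analysis of accelerated gradient flows [13].

**Lemma III.2.** *Let $J$ be $C^1$, let $\bar J\in\mathbb R$, and put $f(t)=\bar J-J(z(t))$ along a solution of (1)–(2). Suppose that $X$ is an $L$-Lipschitz vector field on a set containing $\{z(t):t\ge t_0\}$, and that*
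$$\|X(z(t))\|\le M,\qquad \langle g,X(z(t))\rangle\ge f(t)\qquad(t\ge t_0).$$
*Then, for $t>t_0$,*
$$f(t)\le\frac{(L\ell+M)^2+4\ell M}{k_1(t-t_0)}.$$

*Proof.* We may take $t_0=0$. The function $\xi=\langle v,X(z)\rangle$ is locally Lipschitz in $t$. Since $q\langle n,X\rangle=\langle g,X\rangle-p\xi$, we have almost everywhere

$$\dot\xi\ge-Lk_1|p|+k_2q\langle n,X\rangle\ge k_2\big(f-(L\ell+M)|p|\big).$$

Let $V=t^2f-2t\xi/k_2$. Using $\dot f=-k_1p^2$, we obtain

$$\dot V\le-k_1t^2p^2+2(L\ell+M)\,t|p|+\frac{2M}{k_2}\le\frac{(L\ell+M)^2}{k_1}+\frac{2M}{k_2}.$$

Integrate from $V(0)=0$ and use $t^2f\le V+2tM/k_2$. ∎

We apply this first to fields satisfying

$$\langle\nabla J(z),z^*-z\rangle\ge\mu\,\big(J(z^*)-J(z)\big)\qquad\text{for all }z,\tag{6}$$

where $\mu>0$. This condition is known as quasar-convexity of $-J$ [14]. Concave fields satisfy it with $\mu=1$, so the next result contains [1, Proposition III.1].

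**Proposition III.3.** *Let $J$ be a $C^1$ field with a unique maximizer $z^*$, satisfying (A1) and (6). Put $R=\max\{\|z-z^*\|:J(z)\ge J(z(0))\}$. Then every solution of (1)–(2) satisfies $z(t)\to z^*$, and*
$$J(z^*)-J(z(t))\le\frac{(\ell+R)^2+4\mu\ell R}{\mu^2k_1t}\qquad(t>0),\tag{7}$$
$$\limsup_{t\to\infty}\ t\,\big(J(z^*)-J(z(t))\big)\le\frac{k_1}{\mu^2k_2^2}.\tag{8}$$
*For each $\mu>1$, equality holds in (8) for $J=-\|z\|^\mu$ on a nonempty open set of initial states. Hence the constant $k_1/k_2^2$ cannot be lowered over the class of concave $C^1$ fields.*

*Proof.* Lemma III.2 with $X=(z^*-z)/\mu$, $L=1/\mu$ and $M=R/\mu$ gives (7). Compactness and uniqueness of the maximizer give $z(t)\to z^*$. Applying the lemma from a large time $t_0$ makes $M$ arbitrarily small, which proves (8).

Now let $J=-\|z\|^\mu$, which satisfies (6) with equality. Put $r=\|z\|$, $c=p/\|g\|$ and $\rho=c/r$, and introduce the time $d\tau=(\|g\|/r)\,dt$. Direct computation gives

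$$\dot r=-k_1\mu\rho^2r^{\mu+1},\qquad \frac{d\log r}{d\tau}=-k_1c^2,\qquad \frac{d\rho}{d\tau}=(1-c^2)(k_2-k_1\rho)+k_1c^2\rho.$$

Consider the open region $0<r<\ell/4$, $0<\rho<2/\ell$, in which $c<1/2$. The derivative $d\rho/d\tau$ equals $k_2$ at $\rho=0$, and equals $k_2(3c^2-1)<0$ at $\rho=2/\ell$. By the first equation, $r$ decreases and does not vanish in finite time. The region is therefore forward invariant.

Since $r\to0$, the second equation forces $\tau\to\infty$. Also $c=\rho r\to0$, so the third equation gives $\rho\to1/\ell$. Thus

$$\frac{d}{dt}r^{-\mu}=k_1\mu^2\rho^2\to\frac{\mu^2k_2^2}{k_1},$$

which gives equality in (8). These fields are concave, and letting $\mu\downarrow1$ proves the last claim. ∎

### C. Convergence of every trajectory

We use the Weierstrass preparation and Newton–Puiseux theorems in the following form [15, Ch. 2]. Let $F$ be real-analytic near $0\in\mathbb R^2$ and vanish there to finite order $m\ge1$. Rotate the coordinates $(x,y)$ so that $F(0,y)$ has order $m$. Then, near the origin and for $x\ge0$,

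$$F(x,y)=E(x,y)\prod_{j=1}^m\big(y-\alpha_j(x)-i\beta_j(x)\big).\tag{9}$$

Here $E$ is analytic with $E(0)\ne0$, and $\alpha_j,\beta_j$ are real convergent power series in $x^{1/d}$ for some integer $d\ge1$. They are $O(x)$, because the coefficient of $y^{m-j}$ in the Weierstrass polynomial is $O(x^j)$. A corresponding factorization holds for $x\le0$.

The next lemma supplies a substitute for (6). It is proved in the Appendix.

**Lemma III.4.** *Let $F\not\equiv0$ be real-analytic on a disc about $0\in\mathbb R^2$, with $F(0)=0$. On some neighborhood of $0$ there is a Lipschitz vector field $Z$ such that $\langle\nabla F,Z\rangle\ge F$ wherever $F>0$.*

*Proof of Proposition III.1(a).* It suffices to consider a moving trajectory. Let $J_\infty=\lim J(z(t))$ and $F=J_\infty-J$, so that $F(z(t))>0$. The set $\Omega$ of limit points of $z(t)$ is compact and connected. It consists of critical points at which $F=0$.

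*Step 1: a regular limit point.* Suppose that $\Omega$ has more than one point. Then none of its points is isolated, so all of them are degenerate, and (9) applies with the origin at any one of them. Choose another point $\zeta\in\Omega$ close to this origin. Its $x$-coordinate is nonzero, since $F(0,y)=E(0,y)y^m$.

For small $x\ne0$, distinct roots in (9) take distinct values, and those $\beta_j$ that are not identically zero do not vanish. The factors vanishing at $\zeta$ are therefore copies of one real factor $y-\alpha_j(x)$. Consequently, on a closed disc $B$ of some radius $\varrho$ about $\zeta$,

$$|F|=|h|^\nu,\qquad h(\zeta)=0,\qquad \|\nabla h\|\ge\gamma>0,$$

with $h$ analytic and $\nu\ge1$.

*Step 2: trapping near $\zeta$.* Consider a stay of the robot in $B$, starting at a time $t_1$. During it $h$ has constant sign, and

$$N:=g/\|g\|=-\operatorname{sgn}(h)\,\nabla h/\|\nabla h\|.$$

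So $\|DN\|\le K$, with $K$ independent of the stay. The function $c=\langle v,N\rangle=p/\|g\|$ satisfies

$$\dot c=k_2\|g\|(1-c^2)+k_1p\langle v,DN\,v\rangle\ge\|g\|\big(k_2(1-c^2)-k_1K|c|\big).$$

Fix $\varepsilon>0$ so small that $4\ell\varepsilon^2<\varrho/4$ and that $\dot c\ge k_2\|g\|/2$ whenever $|c|\le\varepsilon$. The times of the stay at which $|c|\le\varepsilon$ form at most one interval. On it $\int\|g\|\,dt\le4\varepsilon/k_2$, so the robot travels a distance at most $4\ell\varepsilon^2$. At all other times of the stay,

$$\frac{d}{dt}|h|=-k_1pc\,\|\nabla h\|\le-\gamma\varepsilon|u|.$$

Since $|h|$ never increases, the total distance travelled during the stay is at most

$$4\ell\varepsilon^2+\frac{|h(z(t_1))|}{\gamma\varepsilon}.$$

As $\zeta\in\Omega$, we can choose $t_1$ with $\|z(t_1)-\zeta\|<\varrho/4$ and $|h(z(t_1))|<\gamma\varepsilon\varrho/4$. The robot then never leaves $B$, and its path has finite length. So $z(t)$ converges, a contradiction. Hence $\Omega$ is a single point $z_\infty$.

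*Step 3: the rate.* If $z_\infty$ is degenerate, apply Lemma III.4 to $F$ at $z_\infty$ and take $X=-Z$. If it is nondegenerate, then $F\le C\|\nabla J\|^2$ near $z_\infty$ for some $C$, and we take $X=C\nabla J$. In both cases Lemma III.2 applies from a sufficiently large time, with $\bar J=J_\infty$. ∎

### D. Avoidance of strict saddles

We treat the two alternatives in (5) by different arguments. The first is a volume estimate. It covers all trajectories that drive backwards forever, and will be used again for part (c).

**Lemma III.5.** *Let $J$ be $C^2$ and satisfy (A1), and fix $\zeta\in\mathbb R^2$. Consider the initial states for which $z(t)\to\zeta$ and, for some $T$,*
$$p(t)\ne0\ \text{ for all }t\ge T,\qquad \sup_{t\ge T}\int_T^t\frac{\|g\|^2}{p}\,dt'<\infty .$$
*These states form a null set. In particular, so do the states for which $z(t)\to\zeta$ and $p<0$ at all times.*

*Proof.* For an integer $m\ge1$, let $S$ be the Borel set of initial states such that

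- $z(t)\to\zeta$;
- $p(t)\ne0$ and $k_2\int_0^t\|g\|^2/p\,dt'\le m$ for all $t\ge0$;
- $|p(0)|\ge1/m$, $\|z(0)-\zeta\|\ge1/m$ and $|J(z(0))|\le m$.

Each trajectory in the statement lies in one of these sets at some integer time. The time maps of the closed loop are local $C^1$ diffeomorphisms, so it suffices to prove that $S$ is null.

On $\{p\ne0\}$, parametrize trajectories by the distance travelled, $ds=k_1|p|\,dt$. The resulting local flow $\Phi_s$ has the vector field $(\operatorname{sgn}(p)\,v,\ q/(\ell|p|))$. Since $\partial_\theta p=q$ and $\partial_\theta q=-p$, its divergence is $-\operatorname{sgn}(p)\|g\|^2/(\ell p^2)$. By Liouville's formula, at points of $S$ and for $s\ge0$,

$$\det D\Phi_s=\exp\Big(-k_2\int_0^{t(s)}\frac{\|g\|^2}{p}\,dt'\Big)\ge e^{-m}$$

whenever $\Phi_s$ is defined.

Let $0<\varepsilon<1/m$ and $B_\varepsilon=\{\|z-\zeta\|\le\varepsilon\}\times S^1$. Every trajectory from $S$ travels a distance at least $\varepsilon$ inside $B_\varepsilon$. On the other hand, $dJ/ds=|p|$, while $|p|\ge1/m$ and $|J|\le m$ on $S$. So any orbit travels a total distance at most $2m^2$ inside $S$. Fubini's theorem and a change of variables give

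$$\begin{aligned}
\varepsilon\operatorname{vol}(S)&\le\int_0^\infty\operatorname{vol}\{w\in S:\Phi_s(w)\in B_\varepsilon\}\,ds
\le e^m\int_0^\infty\operatorname{vol}\big(B_\varepsilon\cap\Phi_s(S)\big)\,ds\\
&=e^m\int_{B_\varepsilon}\big|\{s\ge0:\Phi_{-s}(w)\in S\}\big|\,dw\le e^m\cdot2m^2\cdot2\pi^2\varepsilon^2 .
\end{aligned}$$

Letting $\varepsilon\to0$ gives $\operatorname{vol}(S)=0$. ∎

For forward motion we use a maximum principle. It shows that, from a given position near a saddle, at most one heading allows a final approach.

*Proof of Proposition III.1(b).* Let a strict saddle be the limit of some moving trajectory. It is not a local minimum, since $J$ increases strictly. Choose orthonormal coordinates $(x,y)$ centered there, and subtract a constant from $J$, so that

$$J(0)=0,\qquad \nabla^2J(0)=\operatorname{diag}(\lambda_1,\lambda_2),\qquad \lambda_1\le0<\lambda_2 .$$

Let $y=\psi(x)$ be the local solution of $J_y=0$, and put $r(x)=J(x,\psi(x))$. Then $\psi'(0)=0$, and near the origin

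$$J(x,y)\ge r(x)+\tfrac{\lambda_2}{4}\big(y-\psi(x)\big)^2.\tag{10}$$

If $\lambda_1<0$, the critical point is isolated. If $\lambda_1=0$, then $r$ is analytic, and it is nonconstant by (10). The critical point is again isolated, because nearby critical points correspond to zeros of $r'$.

Only countably many strict saddles are therefore limits of moving trajectories, and we may fix one. By (5) and Lemma III.5, we need only consider trajectories that converge to it with $p>0$ for large $t$.

*Step 1: the path is eventually a graph over the $x$-axis.* Choose $\beta,\lambda>0$ such that $k_1v^THv\ge\lambda$ whenever $z$ is near $0$ and $\theta$ is within $\beta$ of $\pm\pi/2$. Suppose that $\cos\theta(t_1)=0$ at a large time $t_1$. Let $t_2$ be the first later time at which $\theta$ differs from $\theta(t_1)$ by $\beta$. On $[t_1,t_2)$, (4) gives

$$\dot p\ge\lambda p+k_2q^2.$$

As $p$ is positive and bounded, $t_2$ is finite, and

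$$p(t_2)\ge k_2\int_{t_1}^{t_2}e^{\lambda(t_2-t)}q^2\,dt .$$

By the Cauchy–Schwarz inequality,

$$\beta\le k_2\int_{t_1}^{t_2}|q|\,dt\le\big(k_2\,p(t_2)/\lambda\big)^{1/2}.$$

Since $p\to0$, this is impossible for large $t_1$. Thus $\cos\theta$ eventually has a constant sign. Rotating the coordinates by $\pi$ exchanges the two signs, so we treat $\cos\theta>0$. Then $x$ increases to $0$, and for every $\delta>0$ the path eventually stays in

$$D=\{-\delta<x<0,\ |y|<\delta,\ J<0\}.$$

*Step 2: the gradient rotates monotonically along vertical lines.* We claim that, for small $\delta$ and everywhere in $D$,

$$W:=J_xJ_{yy}-J_yJ_{xy}>0,\qquad \nabla J\notin(-\infty,0]\times\{0\}.\tag{11}$$

If $\lambda_1<0$, then $y=O(|x|)$ on $D$. Hence $J_x=|\lambda_1x|+o(|x|)$ and $W=\lambda_2|\lambda_1x|+o(|x|)$, which proves (11).

If $\lambda_1=0$, then $r$ is analytic. By (10) and the existence of the trajectory, it is negative at points arbitrarily close to $0$ on the left. So $r'>0$ and $|r|=o(r')$ as $x\uparrow0$. Put $\eta=y-\psi(x)$. By (10), $\eta^2=o(r')$ on $D$.

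The derivative $J_y$ vanishes only at $\eta=0$, where $J_x=r'>0$ and $W=r'J_{yy}$. This gives the second part of (11). Moreover,

$$\partial_yW=J_xJ_{yyy}-J_yJ_{xyy}=O(r'+|\eta|).$$

Integrating from $\eta=0$ gives $W\ge\lambda_2r'/2-C(|\eta|r'+\eta^2)$, which is positive on $D$ for small $\delta$.

By (11), the angle $\varphi=\arg\nabla J\in(-\pi,\pi)$ is $C^1$ on $D$, and $\partial_y\varphi=W/\|\nabla J\|^2>0$. The vertical sections of $D$ are intervals, because $J_{yy}>0$ near the origin.

*Step 3: uniqueness of the heading.* Let $S$ be the Borel set of states whose forward trajectories stay in $D$, satisfy $p>0$ and $\cos\theta>0$, and have $z(t)\to0$. The path of such a trajectory is a $C^2$ graph $y(x)$. Take $\theta\in(-\pi/2,\pi/2)$. Then $p>0$ means $|\varphi-\theta|<\pi/2$, and (1)–(2) give

$$y'=\tan\theta,\qquad y''=\frac{\tan(\varphi(x,y)-\theta)}{\ell\cos^3\theta}.\tag{12}$$

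Let $y_1,y_2$ be two such graphs starting at the same position $(x_0,y_0)$. Their difference vanishes at $x_0$ and tends to zero as $x\uparrow0$. If they differ, then after relabelling $y_1-y_2$ has a positive maximum in $(x_0,0)$. At that point the two headings agree, while $\varphi(x,y_1)>\varphi(x,y_2)$ by Step 2. So (12) gives $(y_1-y_2)''>0$, which is impossible at a maximum.

Thus $S$ contains at most one heading over each position, and it is null by Fubini's theorem. Every trajectory under consideration lies in $S$ at some integer time. Their initial states therefore form a null set. ∎

### E. Exact asymptotics at a nondegenerate maximum

*Proof of Proposition III.1(c).* There are at most countably many nondegenerate maxima, so fix one and call it $z_\infty$. By (5) and Lemma III.5, we may assume that $p>0$ for large $t$. Put

$$f=J(z_\infty)-J(z),\qquad a=v^TAv,\qquad b=n^TAv,\qquad \Delta=\det A .$$

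Since $H\to-A$ and $q\to0$, (4) becomes

$$\dot p=-(k_1a+o(1))\,p+k_2q^2,\qquad \dot q=-(k_1b+o(1))\,p.\tag{13}$$

Also $\dot a,\dot b\to0$, because $\dot\theta=k_2q\to0$.

*Step 1: outside a null set, $p=o(|q|)$.* Let $w=q-(b/a)p$. Then $\|g\|\asymp p+|w|$, and (13) gives $\dot w=o(\|g\|)$. Where it is finite, the ratio $\rho=p/|w|\in(0,\infty]$ satisfies

$$\dot\rho=-k_1a\rho+o(1)(1+\rho)^2.\tag{14}$$

Suppose first that $\rho\to\infty$. Then $\|g\|=O(p)$, and $p$ decays exponentially by (13). Hence $\int^\infty\|g\|^2/p\,dt<\infty$. By Lemma III.5, this happens only for a null set of initial states.

Otherwise there is an $M$ such that $\rho\le M$ at arbitrarily large times. Fix $\varepsilon\in(0,M)$. For large $t$, (14) bounds $\dot\rho$ above by a negative constant whenever $\varepsilon\le\rho\le M$. So $\rho$ eventually enters $(0,\varepsilon]$ and stays there. Thus $\rho\to0$, which means that $q\ne0$ for large $t$ and $p=o(|q|)$.

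*Step 2: the slow motion.* Let $\sigma=ap/q^2$. By (13) and Step 1, $\dot q/q\to0$, and so

$$\dot\sigma=a\big[k_2-(k_1+o(1))\,\sigma\big].$$

As $a$ is bounded below by a positive constant, $\sigma\to k_2/k_1$. Taylor's formula and the identity $n^TA^{-1}n=a/\Delta$ give

$$f=(1+o(1))\,\tfrac12\,g^TA^{-1}g=(1+o(1))\,\frac{aq^2}{2\Delta}.$$

Combining these two relations with $\dot f=-k_1p^2$, we obtain

$$\frac{d}{dt}\frac1f=(1+o(1))\,\frac{4k_2^2\Delta^2}{k_1a^4},\qquad 
|\dot\theta|=(1+o(1))\,k_2\sqrt{\frac{2\Delta f}{a}}.\tag{15}$$

It follows that $f\asymp1/t$. The stated orders of $\|z-z_\infty\|$, $|\omega|$ and $|u|$ follow from $f\asymp\|z-z_\infty\|^2\asymp q^2\asymp p$.

*Step 3: averaging over one turn.* The heading is eventually monotone, with $|\dot\theta|\asymp t^{-1/2}$. Let $t_j$ be the times at which it completes successive full turns. Then $t_{j+1}-t_j=O(\sqrt{t_j})$. Hence $t_{j+1}/t_j\to1$, and by (15), $f(t)/f(t_j)\to1$ uniformly on $[t_j,t_{j+1}]$. Put $\kappa_j=k_2\sqrt{2\Delta f(t_j)}$. Using $\theta$ as the integration variable in (15) gives

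$$t_{j+1}-t_j=\frac{1+o(1)}{\kappa_j}\int_0^{2\pi}a^{1/2}\,d\theta,$$

$$\frac1{f(t_{j+1})}-\frac1{f(t_j)}=\frac{1+o(1)}{\kappa_j}\cdot\frac{4k_2^2\Delta^2}{k_1}\int_0^{2\pi}a^{-7/2}\,d\theta .$$

The ratio of the first expression to the second tends to $k_1\Gamma(A)/(4k_2^2)$. By the Stolz–Cesàro theorem, $t_jf(t_j)$ has the same limit, and (3) follows.

Finally, $\langle g,z_\infty-z\rangle=(2+o(1))f$. For every $\mu\in(0,2)$, Lemma III.2 therefore applies from a large time with $X=(z_\infty-z)/\mu$. As in (8), it bounds the limit in (3) by $k_1/(\mu^2k_2^2)$. Letting $\mu\uparrow2$ gives $\Gamma(A)\le1$. ∎

## IV. Examples

### A. Fields covered by the results

For $J=-\|z\|^2$, formula (3) says that almost every trajectory satisfies

$$\|z(t)\|\sim\frac{\sqrt{k_1}}{2k_2\sqrt t}.$$

The time needed to come within a small distance $\varepsilon$ of the source is thus asymptotic to $k_1/(4k_2^2\varepsilon^2)$. This agrees with the numerical observation in [1] that a smaller $k_1$ and a larger $k_2$ shorten the search.

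The simulations in [1] also use the fields

$$J_1=-z_1^2-(z_2^2-z_1^3)^2,\qquad J_2=-z_1^2-(z_2-z_1^2)^2 .$$

Neither is concave, since $\partial_{z_2}^2J_1(1,0)=4$ and $\partial_{z_1}^2J_2(0,1)=2$. So [1, Proposition III.1] does not apply to them, although $J_1$ is described there as concave. Both satisfy (A1) and (A2), and each has the origin as its only critical point. Proposition III.1 gives convergence from every initial state at rate $O(1/t)$ in field value, even though the maximum of $J_1$ is degenerate. For $J_2$, (3) holds with $\Gamma=1$.

Finite sums of Gaussian peaks with positive weights also satisfy (A1) and (A2).

### B. Limits of the results

In Proposition III.1(b), the limit need not be a local maximum when it is degenerate. For $J=-(\|z\|^2-1)^3$, the unit circle consists of critical points that are not local maxima. A trajectory that starts outside the circle cannot cross it, so by part (a) it converges to one of these points.

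The rate in part (a) fails if (A2) is replaced by smoothness, even with a single critical point. Let $\epsilon(t)>0$ be any function tending to zero. Choose a smooth function $\chi\ge0$ on $[0,\infty)$ that is flat at $0$ and positive exactly on the intervals $(4^{-j}/2,\,4^{-j})$, $j\ge1$. Put $\delta_j=\int_0^{4^{-j}}\chi$, and choose $T_j\to\infty$ with $j\,\epsilon(T_j)\le\delta_j$. Choose a second smooth function $\tilde\chi$, flat at $0$ and positive on $(0,\infty)$, such that

$$\tilde\chi\le\frac{4^{-j}}{k_1T_j}\quad\text{on }[4^{-j},\,2\cdot4^{-j}].$$

The field $J(z)=-\int_0^{\|z\|}(\chi+\tilde\chi)$ is smooth, satisfies (A1), and has the origin as its only critical point. Crossing the annulus $4^{-j}\le\|z\|\le2\cdot4^{-j}$ takes time at least $T_j$. Hence every moving trajectory satisfies $J(0)-J(z(T_j))\ge j\,\epsilon(T_j)$ for large $j$.

## V. Conclusions

The projected gradient-ascent law does not need concavity. In planar Morse and real-analytic fields with compact superlevel sets, the position always converges, strict saddles are avoided from almost every initial state, and the field value converges at rate $O(1/t)$. For almost every trajectory that approaches a nondegenerate maximum, this rate is exact, with a constant determined by $k_1/k_2^2$ and the shape of the peak. The proof of Proposition III.1 uses the planar setting and exact gradient measurements. We have not treated higher dimensions, sensor noise or the extremum seeking variant in [1].

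## Appendix

Lemma III.4 replaces Euler's identity for weighted homogeneous polynomials by an inequality, in the spirit of the Bochnak–Łojasiewicz inequality [16]. Lipschitz vector fields adapted to the branches of a plane germ are a familiar device in singularity theory; see, for example, [17]. We use the lemma only as a tool, and include a direct proof.

*Proof of Lemma III.4.* Use the factorization (9) on $0<x\le\delta$. Let $s(x)$ be a nonzero real convergent series in $x^{1/d}$ with $s=O(x)$. Then $s'$ and $(xs')'$ are bounded near $0$, and $xs'/s$ tends to the leading exponent of $s$, which is at least $1$.

After decreasing $\delta$, we can list the distinct series among the $\alpha_j$ as $\gamma_1<\dots<\gamma_k$ on $(0,\delta]$. We can also arrange that, for some $C\ge1$,

$$\tfrac12\le s_i(x):=\frac{x(\gamma_{i+1}-\gamma_i)'}{\gamma_{i+1}-\gamma_i}\le C,\qquad x\beta_j\beta_j'\ge\tfrac12\beta_j^2 .\tag{16}$$

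For each $x$, let $Y(x,\cdot)$ be the continuous piecewise affine function with nodes $\gamma_i(x)$, values

$$Y(x,\gamma_i(x))=x\gamma_i'(x),$$

and slope $1$ on the two unbounded intervals. All its slopes lie in $[1/2,C]$.

Between $\gamma_i$ and $\gamma_{i+1}$ we have $Y=x\gamma_i'+s_i(x)(y-\gamma_i)$, so

$$\partial_xY=(x\gamma_i')'-s_i\gamma_i'+s_i'(x)(y-\gamma_i).$$

This is bounded. Indeed, $y-\gamma_i=O(x)$ in this strip, and $xs_i'$ is bounded because $s_i$ is a convergent power series in $x^{1/d}$. On the two unbounded intervals the same formula holds with $s_i$ replaced by $1$. Since $Y$ is continuous across the finitely many graphs $y=\gamma_i(x)$, it is Lipschitz.

We also have $Y-y=O(x)$, so $Y$ extends to $x=0$ by $Y(0,y)=y$. Define $Y$ for $x<0$ by applying the same construction to $F(-x,y)$ and reflecting. Then $Z_0=(x,Y)$ is Lipschitz near the origin, and $Z_0(0)=0$.

Consider a point with $x>0$ and $F\ne0$. The slopes of $Y(x,\cdot)$ are at least $1/2$, so

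$$(y-\alpha_j)(Y-x\alpha_j')\ge\tfrac12(y-\alpha_j)^2 .$$

Together with (16), this gives

$$\big\langle Z_0,\nabla\log|y-\alpha_j-i\beta_j|\big\rangle
=\frac{(y-\alpha_j)(Y-x\alpha_j')+x\beta_j\beta_j'}{(y-\alpha_j)^2+\beta_j^2}\ge\frac12 .$$

The term $\langle Z_0,\nabla\log|E|\rangle$ tends to zero at the origin. Summing over the $m\ge1$ factors in (9), we obtain $\langle Z_0,\nabla\log|F|\rangle\ge1/4$ near the origin. The same bound holds at points with $F\neq0$ and $x<0$ by reflection, and at those with $x=0$ by continuity. The field $Z=4Z_0$ has the required property. ∎
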